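# Approximate Partial Order Reduction in the Maximum Norm: A Factor-Two Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the approximate partial order reduction of Fan, Huang and Mitra. Suppose two processes perform $\varepsilon$-independent actions in either order in each of $n$ rounds, and all actions are nonexpansive. Their method covers the final states by a ball of radius $R=n\varepsilon$ around one execution, and two executions always achieve radius $R/2$. We show that in the maximum norm this factor two is a sharp worst-case threshold. For all fixed $\alpha,\eta>0$ and large $n$, there are such systems of polynomial size that need $2^{n^{1-\alpha}}$ executions for radius $(1/2-\eta)R$. These systems only increment variables and take minima and maxima. For this class, deciding safety with margin $\mu R$ takes two simulations when $\mu=1/2$, and is NP-hard for every fixed $\mu<1/2$. In contrast, for two-process systems that are nonexpansive in a $p$-norm with $1<p<\infty$, any fixed fraction of $R$ is achieved by a number of executions independent of horizon and dimension.

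## 1 Introduction

When concurrent processes update numerical data, the order of their actions often affects the result only slightly. Fan, Huang and Mitra [6] turned this observation into a reachability method. They call two actions *$\varepsilon$-independent* if the two orders of applying them lead to states at most $\varepsilon$ apart. From each class of traces related by swapping such actions, their algorithm simulates one execution. It covers the rest of the class by a ball, whose radius is the *trace equivalent discrepancy factor* (*ted*).

The method becomes arbitrarily precise as $\varepsilon$ and the initial uncertainty tend to zero. However, a given pair of actions has a fixed commutation error. Once $\varepsilon$ drops below it, the pair is treated as dependent and its reduction is lost. One would like an intermediate option, in which a few executions per class give a smaller radius.

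We study this option in the simplest setting, with the round structure of the consensus and heating examples of [6]. Two processes each act once per round, their actions are $\varepsilon$-independent, and all actions are nonexpansive. After $n$ rounds there are $2^n$ executions. They form one class, with *ted* $R=n\varepsilon$. Two executions always suffice for radius $R/2$.

Our main results concern the maximum norm, in which balls are boxes.

- For fixed $\alpha,\eta>0$ and large $n$, radius $(1/2-\eta)R$ can require $2^{n^{1-\alpha}}$ executions (Theorem 1). The system has size polynomial in $n$, with degree depending on $\alpha$ and $\eta$. If the boxes may have arbitrary centers, the same bound holds for any fixed fraction of $R$ below $1/4$.
- The threshold also applies to algorithms that do not compute covers. Safety with margin $\mu R$ is NP-hard for every fixed $\mu<1/2$, even when the unsafe set is an orthant (Theorem 2).

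The difficulty lies in keeping the system small. With exponentially many variables, or in the 1-norm, the state can simply record the schedule. In the maximum norm, a single variable must accumulate a difference of order $R$ between two schedules, at a rate of at most $\varepsilon$ per round. Polynomially many variables must do this for all pairs in a huge family of schedules. We take the schedules from an error-correcting code, and let each variable compute the value of a game that tests a claim about one message symbol.

Both the nonlinearity and the norm matter. If the minima and maxima in our systems are replaced by averages, polynomially many executions achieve any fixed fraction of $R$ (Proposition 2). In a $p$-norm with $1<p<\infty$, a constant number suffices even for nonlinear actions, and we determine the worst-case order of its logarithm (Theorem 3).

*Related work.* We know of no published lower bound for approximate partial order reduction. Herbreteau, Larroze-Jardiné and Walukiewicz [10] prove that near-optimal exact reductions are hard to construct. In our setting there is only one trace class, and the difficulty is metric. Liu, Tabbara, Sibai and Mallada [13] bound the sample complexity of reachability from a set of initial states, whereas our initial state is fixed. Our dynamics are min-max functions in the sense of Gunawardena [8].

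The construction borrows the variable-by-variable test of the sum-check protocol [14], the competing players of refereed games [7], and recursive composition [3]. Storing extra local data about a polynomial at each evaluation point is inspired by multiplicity codes [11].

The closest construction we know is that of Gupta, Guruswami and Singhal [9]. They use tensor codes of near-linear length to decode linear functions from a corrupted stream in polylogarithmic space. As they point out, an $\ell$-fold tensor power needs component distance $1-O(1/\ell)$, and hence a growing alphabet. A system of polynomial size corresponds to logarithmic space with alternation, and our Lemma 3 uses the alternation to keep the alphabet constant. A gap between distance $0$ and relative distance almost $1/2$ also occurs in the conditional quadratic lower bounds of Abboud, Rubinstein and Williams [1] for regular expressions.

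## 2 Preliminaries

*Notations.* We write $[k]=\{0,\dots,k-1\}$, and $\Delta(u,u')$ for Hamming distance. Balls are closed. The norm $|\cdot|$ is arbitrary in this section and is the maximum norm in Sections 3–5.

### 2.1 Round systems

We use the transition systems of [6]. A state $q$ has a continuous part $q.X\in\mathbb R^d$ and a finite-valued part $q.L$. An action is a function defined on all states, together with a guard. The finite-valued part of its result depends only on $q.L$.

An action $a$ is *nonexpansive* if $|a(q).X-a(q').X|\le|q.X-q'.X|$ whenever $q.L=q'.L$. Two actions are *$\varepsilon$-independent* if, from every state, their two orders give equal finite-valued parts and continuous parts at distance at most $\varepsilon$. Throughout, $\varepsilon>0$.

**Definition 1.** A *round system* has one initial state and three nonexpansive actions $a_0,a_1,a_\bot$, where $a_0$ and $a_1$ are $\varepsilon$-independent. Its finite-valued variables include two flags, initially false. For $i\in\{0,1\}$, action $a_i$ is enabled when flag $i$ is false. It sets that flag and leaves the other unchanged. Action $a_\bot$ is enabled when both flags are set, and clears them.

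A *schedule* $u=u_1\cdots u_n\in\{0,1\}^n$ specifies the execution whose $t$-th round is $a_{u_t}a_{1-u_t}a_\bot$. Let $F(u)$ be the continuous part of its last state.

*Example 1 (Min-max systems).* In Figure 1, every real variable $x[v]$ has an owner in $\{0,1\}$. The process that moves second increments the variables it owns. Then every variable is replaced by an expression $G_v$ built from variables and the constant $0$ using $\min$ and $\max$. The *size* of the system is the total length of these expressions.

```
automaton MinMax
  variables   x : R^d;  done : Bool^2
  initially   x := 0;   done := (false, false)
  transitions
    a_i for i in {0,1}
      pre  not done[i]
      eff  if done[1-i] then x[v] := x[v] + ε for all v owned by i;
           done[i] := true
    a_⊥
      pre  done[0] and done[1]
      eff  x[v] := G_v(x) for all v simultaneously;
           done := (false, false)
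```
**Fig. 1.** A min-max system.

All three actions are nonexpansive in the maximum norm. From any state, either order of $a_0$ and $a_1$ sets both flags and adds $0$ or $\varepsilon$ to each variable. So this is a round system in the maximum norm.

### 2.2 Covering by executions

All schedules of length $n$ give $\varepsilon$-equivalent traces. With the identity as discrepancy function and initial radius zero, the algorithm of [6] adds $\varepsilon$ to the *ted* at the second action of each round, and adds nothing elsewhere. It returns
$$R=n\varepsilon .$$

**Definition 2.** For a round system and a horizon $n$, let $M(r)$ be the least size of a set $\mathcal S$ of schedules such that every $F(u)$ lies within distance $r$ of $F(u')$ for some $u'\in\mathcal S$.

The set $\mathcal S$ may depend on the system in any way. A cover by balls of radius $r/2$ with arbitrary centers also needs at least $M(r)$ balls, since we can pick one final state from each ball that contains one.

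**Proposition 1.** *In every round system, $|F(u)-F(u')|\le\varepsilon\Delta(u,u')$. In particular, $M(R/2)\le2$.*

*Proof.* By induction, the finite-valued state at the start of round $t$ does not depend on the schedule. So round $t$ applies to the continuous state one of two nonexpansive maps $T_{t,0},T_{t,1}$, and
$$|T_{t,0}(x)-T_{t,1}(x)|\le\varepsilon\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$
The distance between two executions therefore grows by at most $\varepsilon$ in a round where their schedules differ, and does not grow otherwise. Every schedule is within Hamming distance $n/2$ of $0^n$ or $1^n$. ∎

## 3 Formulas over schedules

We first introduce a language for programming min-max systems.

**Definition 3.** A *formula of length $n$* defines a function $\{0,1\}^n\to\mathbb N$ and is built by the following rules.

1. For $b\in\{0,1\}$, the *literal* $\mathsf{lit}_b$ has length 1. Its value is $0$ on input $b$ and $1$ on input $1-b$.
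2. If $\phi,\psi$ have lengths $n_1,n_2$, their *concatenation* $\phi\oplus\psi$ has length $n_1+n_2$. Its value on $u'u''$, where $u'$ has length $n_1$, is $\phi(u')+\psi(u'')$.
3. If $\phi,\psi$ have the same length, then $\min(\phi,\psi)$ and $\max(\phi,\psi)$ are formulas of that length.

The *size* of a formula is its number of occurrences of literals.

The size is at least the length. Concatenating $n$ copies of $\min(\mathsf{lit}_0,\mathsf{lit}_1)$ gives the *zero formula* of length $n$, which has size $2n$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_k$ be formulas of length $n$ and total size $S$. One can construct in polynomial time a min-max system of size $O(S^2)$ with variables $y_1,\dots,y_k$ such that, for every schedule $u$, the value of $y_j$ in $F(u)$ is $\varepsilon\phi_j(u)$.*

*Proof.* For each occurrence of a literal $\mathsf{lit}_b$, introduce a variable with owner $b$. To each occurrence $\chi$ of a subformula we attach two expressions.

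The expression $\mathit{out}(\chi)$ is defined bottom-up. For a literal, it is the literal's variable. For a concatenation, it is $\mathit{out}$ of the second operand. For a minimum or maximum, it is the minimum or maximum of the operands' $\mathit{out}$ expressions.

The expression $\mathit{in}(\chi)$ is defined top-down, starting from $\mathit{in}(\phi_j)=0$. Every operand inherits $\mathit{in}$ from its parent, except that in $\chi'\oplus\chi''$ we set $\mathit{in}(\chi'')=\mathit{out}(\chi')$.

Let $G_v=\mathit{in}(v)$ for each literal variable $v$. Add variables $y_j$ with arbitrary owners and $G_{y_j}=\mathit{out}(\phi_j)$.

Let $x^t$ be the continuous state in round $t$ just before $a_\bot$, and put $x^0=0$. Since $G(0)=0$, every round $t\ge1$ starts in $G(x^{t-1})$. We claim that if $\chi$ reads positions $t_1,\dots,t_2$, then
$$\mathit{out}(\chi)(x^{t_2})=\mathit{in}(\chi)(x^{t_1-1})+\varepsilon\chi(u_{t_1}\cdots u_{t_2}).$$
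For a literal this holds because a variable with owner $b$ is incremented in round $t$ exactly when $u_t\ne b$. For a concatenation, the identities for the operands telescope. For a minimum or maximum, both operands have the same $\mathit{in}$ term, which can be pulled out. Taking $\chi=\phi_j$ proves the lemma. ∎

*Example 2.* The formula $\mathsf{lit}_{w_1}\oplus\dots\oplus\mathsf{lit}_{w_n}$ computes $\Delta(u,w)$. Applying Lemma 1 to all $2^n$ such formulas gives $|F(u)-F(u')|=\varepsilon\Delta(u,u')$. Hoeffding's inequality then gives $M((1/2-\eta)R)\ge e^{2\eta^2n}$. This system has more variables than executions. The next section achieves almost the same effect with polynomial size.

## 4 Testing claims about an encoded schedule

Fix an integer $J\ge2$ and a field $\mathbb F$ whose size $Q\ge J$ is a power of two. We want a formula for each claim of the form "symbol $i$ of the message is $c$". True claims should cost nothing, and no schedule should make $J$ conflicting claims cheap.

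**Definition 4.** A *$(k,n,\theta,S)$-scheme* consists of a map $E:\mathbb F^k\to\{0,1\}^n$ and formulas $\phi_{i,c}$ of length $n$ and size at most $S$, for $i\in[k]$ and $c\in\mathbb F$, with two properties.

- (Completeness) $\phi_{i,z_i}(E(z))=0$ for all $z\in\mathbb F^k$ and $i\in[k]$.
- (Separation) For all $i\in[k]$, all $u\in\{0,1\}^n$ and all distinct $c_1,\dots,c_J\in\mathbb F$,
$$\sum_{j=1}^J\phi_{i,c_j}(u)\ge J\theta n.$$

### 4.1 Schemes for short messages

We start with the Hadamard code and the usual proof of the Johnson bound. Put $\theta_0=(1-J^{-1/2})/2$.

**Lemma 2.** *For every $k\ge1$ there is a $(k,Q^k,\theta_0,Q^{2k})$-scheme.*

*Proof.* Identify $\mathbb F^k$ with $\mathbb F_2^{k\log_2Q}$. Let $E(z)$ list the inner products of $z$ with all $n=Q^k$ vectors of this space. Put
$$\phi_{i,c}(u)=\min_{z:\,z_i=c}\Delta(u,E(z)).$$
The size bound and completeness are immediate.

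For separation, let $z^j$ attain the minimum for $c_j$. These messages are distinct. Write $\hat w$ for the $\pm1$ version of a binary word $w$. The vectors $\widehat{E(z^j)}$ are orthogonal and have Euclidean length $\sqrt n$. By Cauchy–Schwarz,
$$\sum_j\bigl(n-2\phi_{i,c_j}(u)\bigr)=\Bigl\langle\hat u,\sum_j\widehat{E(z^j)}\Bigr\rangle\le n\sqrt J .$$
This is separation with parameter $\theta_0$. ∎

### 4.2 Lifting a scheme to longer messages

We now view the message as a polynomial in $\ell$ variables, and eliminate the variables one at a time. The minimizing player supports a claim by proposing a univariate polynomial, whose values become the claims at the next level.

Conflicting claims lead to distinct polynomials, but these can agree at some points. Discarding those points would lose a constant factor at each of the $\ell$ levels. Instead, we let the maximizing player *defer* the variable and keep the old claim. Deferrals are rarely needed, so little extra data has to be stored to check them.

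**Lemma 3.** *Let $K\ge2$, $\ell\ge1$ and $s\ge0$ be integers with $\zeta:=J^2K/Q\le1$. Suppose there is a $(k_0,n_0,\theta,S_0)$-scheme with $\theta\ge0$ and $k_0\ge2^\ell K^s$. Then there is a scheme with parameters*
$$\bigl(K^\ell,\;\;Q^\ell n_0,\;\;\theta(1-2^\ell\zeta^{s+1}),\;\;Q^{(K+1)\ell}S_0\bigr).$$

*Proof.* Denote the given scheme by $E^0,\phi^0$. A new message is a polynomial $P\in\mathbb F[X_1,\dots,X_\ell]$ of degree less than $K$ in each variable. Its symbols are its coefficients, indexed by exponent vectors $i\in[K]^\ell$.

Let $0\le h\le\ell$, $w\in\mathbb F^h$ and $D\subseteq\{1,\dots,h\}$. Define $P_i(w,D)\in\mathbb F$ as follows. Substitute $X_t=w_t$ for every $t\le h$ outside $D$. In each remaining variable $X_t$, extract the coefficient of $X_t^{i_t}$. For $h=0$ this gives symbol $i$ of the message. For $h=\ell$ it depends on $i$ only through the restriction $i|_D$.

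**Encoding.** There are at most $2^\ell K^s\le k_0$ pairs $(D,i|_D)$ with $|D|\le s$. Fix an injection $\iota$ from these pairs into $[k_0]$. For $w\in\mathbb F^\ell$, let $z^w\in\mathbb F^{k_0}$ have entry $P_i(w,D)$ at position $\iota(D,i|_D)$, and zeros at unused positions.

Fix an order on $\mathbb F$. Let $E(P)$ be the concatenation of the blocks $E^0(z^w)$ in lexicographic order of $w$. For any word $u$ of this length and any $w\in\mathbb F^h$, write $u^w$ for the contiguous part formed by the blocks whose index begins with $w$.

**Formulas.** Fix $i$. For $D\subseteq\{1,\dots,h\}$ and $c\in\mathbb F$, we define a formula $\psi_{h,D,c}$ of length $Q^{\ell-h}n_0$ by downward induction on $h$.

If $|D|\le s$, let $\psi_{\ell,D,c}=\phi^0_{\iota(D,i|_D),c}$. Otherwise let it be the zero formula. For $1\le h\le\ell$, put
$$\psi_{h-1,D,c}=\min_{g}\;\bigoplus_{b\in\mathbb F}\;\max\bigl(\psi_{h,D,g(b)},\ \psi_{h,D\cup\{h\},c}\bigr). \tag{2}$$
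Here $g$ ranges over the $Q^{K-1}$ univariate polynomials of degree less than $K$ whose coefficient of $X^{i_h}$ is $c$. Finally, let $\phi_{i,c}=\psi_{0,\emptyset,c}$.

Formulas at level $\ell$ have size at most $2S_0$, and each use of (2) multiplies the size bound by $2Q^K$. Since $Q\ge4$, the final size is at most $2(2Q^K)^\ell S_0\le Q^{(K+1)\ell}S_0$.

**Completeness.** We show by downward induction that $\psi_{h,D,c}(E(P)^w)=0$ whenever $w\in\mathbb F^h$ and $c=P_i(w,D)$. At level $\ell$, the formula is either the zero formula or vanishes by completeness of the given scheme.

Now let $w\in\mathbb F^{h-1}$ and $c=P_i(w,D)$. Perform all substitutions and extractions in the definition of $P_i(w,D)$ except the extraction in $X_h$. This leaves a polynomial $g(X_h)$ that is admissible in (2). For every $b$,
$$g(b)=P_i(wb,D)\qquad\text{and}\qquad c=P_i(wb,D\cup\{h\}).$$
For this $g$, both arguments of every maximum vanish by induction. The case $h=0$ is completeness.

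**Separation.** Fix a word $u$ and distinct $c_1,\dots,c_J$. To each $w\in\mathbb F^h$ we assign a set $D_w\subseteq\{1,\dots,h\}$ and *distinct* claims $c^w_1,\dots,c^w_J$. The empty sequence receives $\emptyset$ and $c_1,\dots,c_J$.

Suppose $w\in\mathbb F^{h-1}$ has been treated. Let $g_j$ attain the minimum in (2) for $\psi_{h-1,D_w,c_j^w}(u^w)$. The $g_j$ are distinct, because their coefficients of $X^{i_h}$ are distinct. Call $b\in\mathbb F$ a *collision* if $g_j(b)=g_{j'}(b)$ for some $j\ne j'$. There are at most $\binom J2(K-1)\le\zeta Q$ collisions.

- If $b$ is not a collision, set $D_{wb}=D_w$ and $c_j^{wb}=g_j(b)$.
- If $b$ is a collision, set $D_{wb}=D_w\cup\{h\}$ and $c_j^{wb}=c_j^w$.

In both cases the claims remain distinct. For $w\in\mathbb F^h$, define
$$\Psi(w)=\sum_j\psi_{h,D_w,c_j^w}(u^w).$$
Each case selects one argument of the maximum in (2), so $\Psi(w)\ge\sum_b\Psi(wb)$ when $h<\ell$. Consequently,
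$$\sum_j\phi_{i,c_j}(u)\ge\sum_{w\in\mathbb F^\ell}\Psi(w). \tag{3}$$

If $w\in\mathbb F^\ell$ has $|D_w|\le s$, then $\Psi(w)$ evaluates $J$ distinct claims about a single symbol of the given scheme. Hence $\Psi(w)\ge J\theta n_0$. The other terms of (3) are nonnegative.

Choose $w\in\mathbb F^\ell$ uniformly. The event $h\in D_w$ is determined by $w_1,\dots,w_h$, and has probability at most $\zeta$ given $w_1,\dots,w_{h-1}$. So any fixed set of $s+1$ levels is contained in $D_w$ with probability at most $\zeta^{s+1}$. A union bound gives $\Pr(|D_w|>s)\le2^\ell\zeta^{s+1}$. The right side of (3) is therefore at least $(1-2^\ell\zeta^{s+1})\,Q^\ell J\theta n_0$. ∎

### 4.3 Schemes of almost linear length

In Lemma 3, the given scheme can handle much shorter messages than the resulting one, and the loss can be exponentially small in $\ell$. We can therefore iterate over a fixed field.

**Lemma 4.** *For every $\eta\in(0,1/2)$ there is a $J$ with the following property. For every $\alpha\in(0,1)$ and every $Q_0$, there are a field of size $Q\ge\max(2J,Q_0)$ and a constant $C$ such that, for all sufficiently large $n$, a $(k,n,\theta,n^C)$-scheme exists with*
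$$n^{1-\alpha}\le k\le n\qquad\text{and}\qquad\theta>1/2-\eta.$$
*Its formulas can be constructed in time polynomial in $n$.*

*Proof.* Let $J\ge4/\eta^2$ be a power of two, so that $\theta_0\ge1/2-\eta/4$. Choose an integer $m\ge6$ with $4/m<\alpha$. Choose a power of two $K\ge\max\{Q_0,(4^mJ^2)^m\}$, and put $Q=4^mJ^2K$. Then
$$\zeta=4^{-m},\qquad K\ge2^m,\qquad Q\le K^{1+1/m}.$$
Choose an integer $\ell_0\ge m$ with $2^{-\ell_0}\le\eta/4$. Put $A=Q^{K^{\ell_0}}$ and $\lambda=(1-3/m)^{-1}$.

We claim that for every $\ell\ge1$ there is a $(K^\ell,n_\ell,\theta_\ell,n_\ell^{K+1})$-scheme with
$$n_\ell\le AQ^{\lambda\ell},\qquad\theta_\ell=\theta_0-\sum_{\ell_0<t\le\ell}2^{-t}\ \ge\ \frac12-\frac\eta2 .$$

**Base.** For $\ell\le\ell_0$, use Lemma 2.

**Induction.** For $\ell>\ell_0$, put $s=\lfloor\ell/m\rfloor$ and $\ell'=\lceil2\ell/m\rceil$. Then $\ell'\le3\ell/m<\ell$, and
$$2^\ell K^s\le K^{2\ell/m}\le K^{\ell'},\qquad 2^\ell\zeta^{s+1}\le2^{-\ell}.$$
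Apply Lemma 3 to the scheme for $\ell'$. The new length is
$$n_\ell=Q^\ell n_{\ell'}\le AQ^{\ell+3\lambda\ell/m}=AQ^{\lambda\ell}.$$
The size is at most $Q^{(K+1)\ell}n_{\ell'}^{K+1}=n_\ell^{K+1}$. The separation parameter is at least $\theta_{\ell'}-2^{-\ell}\ge\theta_\ell$. This proves the claim.

Given a large $n$, take the largest $\ell$ with $AQ^{\lambda\ell}\le\eta n/4$. Concatenate $\lfloor n/n_\ell\rfloor$ copies of each codeword and of each formula. Pad them to length $n$ with zeros and with the zero formula, respectively. Completeness is preserved, and the size is at most $n^{K+3}$. Separation holds with parameter $\theta_\ell(1-\eta/4)>1/2-\eta$.

The number of symbols is $k=K^\ell\le n$. By maximality of $\ell$, we have $Q^{\lambda\ell}=\Omega(n)$. Thus
$$k=\Omega\bigl(n^{(1-3/m)/(1+1/m)}\bigr),$$
and the exponent is at least $1-4/m>1-\alpha$. All formulas are given by explicit recursions and can be written down in time polynomial in their size. ∎

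For such a scheme, define the list of cheap claims
$$\Lambda_i(u)=\{c\in\mathbb F:\ \phi_{i,c}(u)\le(1/2-\eta)n\}.$$
Separation implies that
$$|\Lambda_i(u)|<J\qquad\text{for every }i\text{ and every schedule }u. \tag{4}$$

## 5 Lower bounds for reachability

### 5.1 Number of executions

**Theorem 1 (Covering).** *Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2)$. There is a constant $C'$ such that, for all sufficiently large $n$ and every $\varepsilon>0$, some min-max system of size at most $n^{C'}$ satisfies*
$$M\bigl((1/2-\eta)R\bigr)\ge2^{n^{1-\alpha}}$$
*in the maximum norm. At least as many boxes of radius $(1/4-\eta/2)R$ with arbitrary centers are needed to cover its final states.*

*Proof.* Take the scheme of Lemma 4, and apply Lemma 1 to all $kQ$ formulas $\phi_{i,c}$. The resulting system has polynomial size.

Suppose $|F(u)-F(E(z))|\le(1/2-\eta)R$. For each $i$, the variable that computes $\phi_{i,z_i}$ has value $0$ in $F(E(z))$ and value $\varepsilon\phi_{i,z_i}(u)$ in $F(u)$. Hence $z_i\in\Lambda_i(u)$ for all $i$.

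By (4), one schedule $u$ covers $F(E(z))$ for at most $J^k$ of the $Q^k$ messages $z$. A cover therefore needs at least $(Q/J)^k\ge2^k\ge2^{n^{1-\alpha}}$ schedules. The statement about arbitrary centers follows from the remark after Definition 2. ∎

### 5.2 Safety with a margin

A verifier need not construct a cover, so we also consider the decision problem directly.

**Definition 5.** An instance of $\mathrm{Safety}(\mu)$ consists of a min-max system with $\varepsilon=1$, a horizon $n$ in unary, and a set $B$ of variables. The unsafe set is
$$U=\{x:\ x[v]\le0\text{ for all }v\in B\}.$$
It is promised that either some $F(u)$ lies in $U$, or every $F(u)$ has distance greater than $\mu R$ from $U$. The task is to decide which.

We use the following consequence of the PCP theorem [2,3] and parallel repetition [16].

> For every $\gamma>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a list of constraints $(z_i,z_{i'})\in\Pi$, each with $i\ne i'$ and its own nonempty $\Pi\subseteq\Sigma^2$. One must distinguish satisfiable inputs from those in which no assignment satisfies more than a fraction $\gamma$ of the constraints.

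**Theorem 2 (Hardness).** *$\mathrm{Safety}(1/2)$ can be decided by simulating two executions. For every fixed $\mu\in(0,1/2)$, $\mathrm{Safety}(\mu)$ is NP-hard.*

*Proof.* If some $F(u)$ lies in $U$, then $F(0^n)$ or $F(1^n)$ is within $R/2$ of $U$, by Proposition 1. In the other promised case, neither is. This proves the first statement.

For the second, put $\eta=1/2-\mu$ and take $J$ from Lemma 4. Take $\Sigma$ for $\gamma=1/J^2$. Apply Lemma 4 with $\alpha=1/2$ and $Q_0=|\Sigma|$, and regard $\Sigma$ as a subset of $\mathbb F$. Given constraints on $k'$ variables, choose $n=O(k'^2)$ so that the scheme has at least $k'$ symbols.

For a constraint $(z_i,z_{i'})\in\Pi$, call a pair $Y,Y'\subseteq\Sigma$ *admissible* if every $(c,c')\in\Pi$ has $c\in Y$ or $c'\in Y'$. For each constraint and each admissible pair, form
$$\chi=\min\bigl(\{\phi_{i,c}:c\in Y\}\cup\{\phi_{i',c'}:c'\in Y'\}\bigr).$$
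The minimum is over a nonempty set because $\Pi\neq\emptyset$. There are at most $4^{|\Sigma|}$ such formulas per constraint. Apply Lemma 1 to all of them, and let $B$ be the set of variables that compute them. The construction takes polynomial time.

Suppose $z$ satisfies all constraints, and extend it arbitrarily to a full message. By completeness, every $\chi$ vanishes on $E(z)$. So $F(E(z))\in U$.

Conversely, suppose some $F(u)$ is within $\mu R$ of $U$. Then $\chi(u)\le\mu n$ for every $\chi$. Put $\Lambda_i'=\Lambda_i(u)\cap\Sigma$. For each constraint, $\Pi$ meets $\Lambda_i'\times\Lambda_{i'}'$. Otherwise the pair $\Sigma\setminus\Lambda_i'$, $\Sigma\setminus\Lambda_{i'}'$ would be admissible, and its formula would exceed $\mu n$ on $u$.

Choose each $z_i$ independently and uniformly from $\Lambda_i'$, or arbitrarily if that list is empty. By (4), each constraint holds with probability greater than $1/J^2$. So some assignment satisfies more than a fraction $\gamma$ of the constraints. Negative inputs are therefore mapped to systems whose final states all have distance greater than $\mu R$ from $U$. ∎

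## 6 Effect of the dynamics and the norm

We close with two settings in which small covers always exist. The first shows that the nonlinear update in Figure 1 is necessary. Its proof is in Appendix A.1.

**Proposition 2.** *Replace $G$ in Figure 1 by a linear map that is nonexpansive in the maximum norm, such as a row-stochastic matrix. Then $M(\rho R)\le2(4d)^{1/\rho^2}$ for every $\rho>0$.*

The second allows arbitrary nonlinear actions but changes the norm. The exponent $\kappa$ below is familiar from Maurey's sampling argument for convex hulls [15]. That argument does not apply directly to compositions of nonlinear maps, so we use an exponential potential.

**Theorem 3 (Smooth norms).** *Let $1<p<\infty$ and $\kappa=\max\{2,p/(p-1)\}$.*

1. *There is a constant $C_p$ such that every round system in the $p$-norm satisfies $\ln M(\rho R)\le C_p\rho^{-\kappa}$ for all $0<\rho\le1$, whatever its dimension and horizon.*
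2. *For $0<\rho\le1/16$ and $n\ge(16\rho)^{-\kappa}$, some round system in the $p$-norm satisfies $\ln M(\rho R)\ge(16\rho)^{-\kappa}/16$.*

*Proof.* Part 2 is a standard packing construction, given in Appendix A.2. For part 1, put $\nu=\min(p,2)$, so that $\kappa=\nu/(\nu-1)$. With $H=2\max(1,p-1)$, the $p$-norm satisfies
$$|x+y|^\nu+|x-y|^\nu\le2|x|^\nu+H|y|^\nu; \tag{5}$$
see [5] for $p\le2$ and [4] for $p\ge2$. Define
$$L=(2^{\nu+1}e^H\rho^{-\nu})^{1/(\nu-1)},\qquad \sigma=R/L,\qquad W=\exp(e^HL).$$
It suffices to prove $M(\rho R)\le2W$. If $n<L$, this follows from $M(\rho R)\le2^n$. So assume $\tau:=\varepsilon/\sigma=L/n\le1$.

Let $\Gamma(x)=\exp(-|x|^\nu/\sigma^\nu)$. We claim that for $|v|=\sigma$ and $0\le\beta\le\tau$,
$$\Gamma(x-\beta v)\le\Gamma(x)+\tau e^H\,\Gamma(x-v). \tag{6}$$
The function $f(\beta)=|x-\beta v|^\nu/\sigma^\nu$ is convex. Using convexity and then (5),
$$f(\beta)\ge f(0)+\beta\bigl(f(0)-f(-1)\bigr)\ge(1-\beta)f(0)+\beta\bigl(f(1)-H\bigr).$$
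Convexity of the exponential now gives (6).

We construct finitely supported measures $\omega_0,\dots,\omega_n$ that do not depend on the schedule. Let $\omega_0$ be a unit mass at the initial continuous state. For each atom $z$ of $\omega_{t-1}$, use (1) to write
$$T_{t,1}(z)-T_{t,0}(z)=\beta_zv_z,\qquad|v_z|=\sigma,\quad0\le\beta_z\le\tau.$$
To form $\omega_t$, move the mass of $z$ to $T_{t,0}(z)$, and add $\tau e^H$ times that mass at $T_{t,0}(z)+v_z$. The total mass of $\omega_n$ is $(1+\tau e^H)^n\le W$.

Let $x'=T_{t,b}(x)$ for either value of $b$. Nonexpansiveness and (6) give
$$\Gamma(x-z)\le\Gamma\bigl(x'-T_{t,b}(z)\bigr)\le\Gamma\bigl(x'-T_{t,0}(z)\bigr)+\tau e^H\,\Gamma\bigl(x'-T_{t,0}(z)-v_z\bigr).$$
Integrating and iterating over the rounds, we obtain $\int\Gamma(F(u)-z)\,d\omega_n(z)\ge1$ for every schedule $u$.

By the choice of $L$, we have $\Gamma(x)\le W^{-2}$ for $|x|\ge\rho R/2$. Points outside the ball of radius $\rho R/2$ around $F(u)$ thus contribute at most $1/W\le1/2$ to the integral. Since $\Gamma\le1$, that ball has mass at least $1/2$.

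Take a maximal family of final states at pairwise distances greater than $\rho R$. Their balls of radius $\rho R/2$ are disjoint, so the family has at most $2W$ members. By maximality, it covers all final states with radius $\rho R$. ∎

## 7 Conclusion

For two nonexpansive processes acting in rounds, a second execution halves the radius computed in [6]. In the maximum norm, any further constant-factor improvement can require $2^{n^{1-\alpha}}$ executions, and the corresponding safety problem is NP-hard. In $p$-norms with $1<p<\infty$, covers of bounded size exist at every fixed fraction of that radius.

The lower bounds are worst-case and asymptotic, and the degree of our polynomial size bound is large. We do not know whether polynomial-size systems can force $2^{\Omega(n)}$ executions in the maximum norm. For boxes with arbitrary centers, radii between $R/4$ and $R/2$ also remain open.

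## A Appendix

### A.1 Proof of Proposition 2

We follow the Gaussian proof of the dual Sudakov inequality [12]. By linearity, $F(u)=F_0+V\hat u$, where $\hat u\in\{\pm1\}^n$ and every entry of the $d\times n$ matrix $V$ has absolute value at most $\varepsilon/2$.

Let $g\in\mathbb R^n$ have independent centered Gaussian entries of variance $\sigma^2$, where $n/(2\sigma^2)=\rho^{-2}\ln(4d)$. Let $Z=\{y:|Vy|_\infty\le\rho R/2\}$. A union bound over the coordinates gives
$$\Pr(g\notin Z)\le2d\exp\bigl(-\rho^2n/(2\sigma^2)\bigr)=1/2.$$
Since $Z=-Z$, shifting the Gaussian density gives
$$\Pr(g\in\hat u+Z)=e^{-n/(2\sigma^2)}\,\mathbb E\bigl[\cosh(\langle g,\hat u\rangle/\sigma^2)\mathbf 1_Z(g)\bigr]\ge\tfrac12(4d)^{-1/\rho^2}.$$
If $|F(u)-F(u')|_\infty>\rho R$, the translates $\hat u+Z$ and $\hat u'+Z$ are disjoint. A maximal family of final states at pairwise distances greater than $\rho R$ therefore has at most $2(4d)^{1/\rho^2}$ members, and it is a cover. ∎

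### A.2 Proof of Theorem 3, part 2

Let $k\le n$ be the largest power of two not exceeding $(16\rho)^{-\kappa}$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^k$ as follows. For $p\le2$, use the standard basis. For $p>2$, use the rows of a $\pm1$ Hadamard matrix, scaled by $k^{-1/p}$. A signed sum of $h$ distinct such vectors has $p$-norm at least $h^{1/\nu}$, where $\nu=\min(p,2)$. For $p>2$, this follows from orthogonality and the power mean inequality.

Use a round counter, advanced by $a_\bot$, to form $k$ phases of $\lfloor n/k\rfloor$ rounds each. In phase $j$, action $a_0$ adds $\varepsilon v_j$ if flag 1 is set. Nothing else changes the continuous state. This is a round system.

By Hoeffding's inequality and greedy selection, there are at least $e^{k/8}$ words in $\{0,1\}^k$ at pairwise Hamming distances greater than $k/4$. Turn each word into a schedule by repeating its $j$-th bit throughout phase $j$, and padding with zeros. The resulting final states have pairwise distances greater than
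$$\varepsilon\lfloor n/k\rfloor(k/4)^{1/\nu}\ge Rk^{-1/\kappa}/8\ge2\rho R.$$
No ball of radius $\rho R$ contains two of them. Hence $\ln M(\rho R)\ge k/8\ge(16\rho)^{-\kappa}/16$. ∎
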